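\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\allowdisplaybreaks

\title{Optimal Privacy Budgets for Gradient Methods with Laplace Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a strongly convex empirical risk can be minimized by a method that perturbs its gradients with Laplace noise and divides a privacy budget $\epsilon$ among its iterations. Query points, noise levels, batch sizes and the number of iterations may all be chosen adaptively. For $n$ data points, $L_1$ sensitivity $S_1$ and strong convexity modulus $\mu$, the best error attainable uniformly in the condition number has the exact order $S_1^2\ln^2(n\epsilon)/(\mu n\epsilon)$. This holds whenever the dimension lies between $(n\epsilon)^{1/2+\delta}$ and a fixed power of $n\epsilon$. The optimum is attained by drawing the budget of each iteration from a power law. In contrast, in dimension at least $n\epsilon$, every method with increasing budgets has a worst-case error of order at least $S_1^2/(\mu(n\epsilon)^{2/3})$, already for polynomial condition numbers. This class includes the optimized private version of Nesterov's method.
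\end{abstract}

\section{Introduction}\label{sec:intro}

A data holder who publishes the iterates of an optimization algorithm also publishes information about the individuals in the data. Differential privacy limits this information \cite{DR}. For a gradient method, the simplest route to pure $\epsilon$-differential privacy is to add Laplace noise to every gradient and to require that the privacy losses of the iterations sum to at most $\epsilon$. The designer must then choose between many noisy gradients and a few accurate ones, and decide when the accurate ones should come.

Kuru, Birbil, G\"urb\"uzbalaban and Y{\i}ld{\i}r{\i}m \cite{KBGY} analyze private versions of the heavy ball method (DP-SHB), Nesterov's method (DP-NAG) and the multi-stage method of \cite{MASG} (DP-MASG) in this setting. For the last two they optimize an error bound over the noise levels, and recommend spending more of the budget on later iterations. Take full gradients and stepsize $1/L$, and let the number of iterations grow. Their optimized bound for DP-NAG \cite[Remark 4.1]{KBGY} is then at most
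\begin{equation}\label{eq:old}
54\sqrt{\kappa}\,\frac{dS_1^2}{\mu n^2\epsilon^2},
\end{equation}
where $d$ is the dimension and $\kappa=L/\mu$ is the condition number. We ask how far this can be improved by \emph{any} update rule and \emph{any} division of the budget.

Budget schedules have mostly been studied for Gaussian noise and a prescribed update rule \cite{LK,HWZ,BS}. An upper bound for gradient descent with constant Laplace noise is given in \cite{LWMW}. For sparse or $L_1$-bounded gradients, Ghazi et al.\ \cite{GGKKM} obtain nearly dimension-free rates. Their gradient method is approximately private, while their pure algorithms use output perturbation or the exponential mechanism. Lower bounds are known when a stochastic gradient must pass through a locally private channel \cite{ACMT}. The closest lower bounds to ours are those of Menart and Nikolov \cite{MN}, who count the calls to a private or information-limited oracle for a fixed nonsmooth function. Their bounds stop growing at about $d$ query points, whereas a method in our setting may make arbitrarily many cheap queries.

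\smallskip
\textbf{Contributions:} We write $r=n\epsilon$ and quote errors in units of $S_1^2/\mu$.

Our main result is a lower bound for all adaptive methods (Theorem \ref{thm:lower}). If $d\ge r^{1/2+\delta}$, no method guarantees an error below $c_\delta\ln^2 r/r$ for all condition numbers. If instead $r\to\infty$ with $d$ fixed, any constant that replaces $\sqrt\kappa$ in \eqref{eq:old} for all $\kappa$ must be at least $d^{1-o(1)}$.

Second, we give a method with error $O((1+\ln d)\ln r/r)$ for every $\kappa$ (Theorem \ref{thm:upper}). When $d$ is polynomial in $r$, this matches the lower bound up to a constant, so both logarithms are necessary. It improves on \eqref{eq:old} whenever $r\ln^2r\ll\sqrt\kappa\,d$. The method draws its noise levels at random and spends about the same amount on each dyadic level.

Third, we show that the noise level has to rise as well as fall (Theorem \ref{thm:mono}). For $d\ge r$, increasing budgets force an error of order $\min\{\kappa^{1/4}/r,\ r^{-2/3}\}$, whatever is done with the noisy gradients. The same bound applies to every schedule recommended in \cite{KBGY}.

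Several of our tools are borrowed. The algorithm applies the randomized multilevel estimator of \cite{BG}, which was used for sparse private gradients in \cite{GGKKM}, to soft thresholding \cite{DJ}. The hard objectives are smoothed maxima, following \cite{NY,GN}. As in \cite{MN,Ker}, we keep track of what is known about each piece of the maximum separately. We then combine the Fisher information method for communication protocols \cite{BHO} with the fingerprinting identity \cite{DSSUV,CWZ}. The new ingredients are a reduction of arbitrarily many cheap Laplace queries to a short protocol, and an objective with many gradient scales, each of which must be paid for separately.

\section{Preliminaries}\label{sec:prelim}

Given data $y_1,\dots,y_n\in\mathcal Y$ and a publicly known differentiable loss $f$, we minimize
\[
F(x)=\frac1n\sum_{i=1}^n f(x;y_i),\qquad x\in\RR^d .
\]
We assume $F\in\mathcal S_{\mu,L}$, that is, $F$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient in the Euclidean norm $\norm{\cdot}$. Its minimizer is $x^*$ and its minimum is $F^*$. The \emph{error} of a random output $\hat x$ is $\EE F(\hat x)-F^*$. Our assumption on the loss is that of \cite{KBGY}.

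\begin{asmp}[Bounded $L_1$ sensitivity]\label{as:sens}
For all $x\in\RR^d$ and $y,y'\in\mathcal Y$, we have $\norm{\nabla f(x;y)-\nabla f(x;y')}_1\le S_1$.
\end{asmp}

Let $F_B$ be the average loss over a uniformly random batch $B$ of size $m$. By the Laplace mechanism and amplification by subsampling \cite{DR,BBG}, releasing $\nabla F_B(x)$ with independent $\mathrm{Laplace}(b)$ noise in each coordinate has privacy loss at most
\begin{equation}\label{eq:cost}
\varepsilon(b,m):=\ln\Big[1+\frac mn\big(e^{S_1/(bm)}-1\big)\Big]\ \ge\ \frac{S_1}{nb}.
\end{equation}
The inequality follows from concavity of the logarithm, and is an equality for $m=n$.

\begin{defn}[Laplace gradient method]\label{def:method}
At iteration $t$, the method chooses a point $x_t$, a scale $b_t$ and a batch size $m_t$, using the earlier responses and its own randomness. It receives $\nabla F_{B_t}(x_t)+\eta_t$, where $\eta_t$ has independent $\mathrm{Laplace}(b_t)$ coordinates. It may stop at any time within an arbitrary finite horizon, and it outputs any function $\hat x$ of what it has seen. On every run, $\sum_t\varepsilon(b_t,m_t)\le\epsilon$.
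\end{defn}

All algorithms of \cite{KBGY} have this form. So do their variants with restarts, long steps, iterate averaging or nonlinear denoising. The definition places no limit on computation.

\section{A Private Gradient Method with Power-Law Budgets}\label{sec:alg}

Fix $y_0\in\mathcal Y$ independently of the data, and put $f_0=f(\cdot;y_0)$. The unknown part of the gradient is $g(x)=\nabla F(x)-\nabla f_0(x)$, and $\norm{g(x)}_1\le S_1$. Such a vector has few large coordinates, so most of the noise can be removed by the coordinatewise soft threshold $\mathcal T_\tau(y)=\mathrm{sign}(y)(|y|-\tau)_+$. Thresholding also removes the small coordinates of $g$. We restore them in expectation by making an occasional accurate query and giving it a large weight.

Assume $r=n\epsilon\ge2$ and set
\[
H=1+\ln d,\qquad J=\lceil\log_2r\rceil,\qquad T=\Big\lfloor\frac{r}{2H(J+1)}\Big\rfloor,\qquad \tau_j=2^{-j}S_1 .
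\]
Let $p_j=2^{-j}$ for $1\le j<J$, and let $p_J=2^{1-J}$. Draw levels $j_1,\dots,j_T$ independently from $(p_j)$, and redraw the whole list until $H\sum_t2^{j_t}\le r$. Start at a minimizer $z_1$ of $f_0$. With $\alpha_t=8/(\mu(t+3))$, the update rule is
\begin{equation}\label{eq:update}
x_t\in\arg\min_x\Big\{f_0(x)+\frac{\norm{x-z_t}^2}{2\alpha_t}\Big\},\qquad z_{t+1}=x_t-\alpha_t\hat g_t .
\end{equation}
These minimizers exist because $f_0-F$ is Lipschitz, and finding them uses no private data. For regularized logistic regression, choosing $y_0$ with zero covariates makes the first step a rescaling.

To form $\hat g_t$, let $j=j_t$ and query the full gradient at $x_t$ with $b_t=\tau_j/H$. Subtract $\nabla f_0(x_t)$ to obtain $Y=g(x_t)+\eta_t$. Obtain $Y'$ by adding $\mathrm{Laplace}(2b_t)$ noise to each coordinate of $Y$, independently with probability $3/4$. Then
\begin{equation}\label{eq:est}
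\hat g_t=p_j^{-1}\big(\mathcal T_{\tau_j}(Y)-\mathcal T_{\tau_{j-1}}(Y')\big),
\end{equation}
where the second term is omitted if $j=1$. The output is the average of $x_1,\dots,x_T$ with weights proportional to $t+2$, or $z_1$ if $T=0$. We call this method DP-PL.

\begin{prop}\label{prop:priv}
DP-PL is an $\epsilon$-differentially private Laplace gradient method. Each list of levels is accepted with probability at least $1/2$. Given $x_t$ and $j_t$, the coordinates of $Y'-g(x_t)$ are independent $\mathrm{Laplace}(2b_t)$ variables.
\end{prop}
\begin{proof}
Iteration $t$ costs $2^{j_t}H/n$ and the list is independent of the data, so privacy follows by composition. Since $\sum_jp_j2^j=J+1$, Markov's inequality gives the second claim. The third is a known coupling \cite{KHP}. In terms of characteristic functions it reads
\[
\frac1{1+b^2s^2}\Big(\frac14+\frac{3}{4(1+4b^2s^2)}\Big)=\frac1{1+4b^2s^2}.\qedhere
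\]
\end{proof}

\subsection{Analysis of DP-PL}

Each coordinate of $g$ contributes to the variance of \eqref{eq:est} mainly at the levels whose thresholds are close to its size. As a result, the second moment depends neither on the dimension nor on the number of levels. The proofs of the next two results are in Appendices \ref{app:mom} and \ref{app:upper}.

\begin{prop}\label{prop:mom}
Fix $x$, draw $j$ from $(p_j)$, and form $\hat g$ by \eqref{eq:est}. Under Assumption \ref{as:sens},
\[
\EE\norm{\hat g}^2\le120S_1^2,\qquad \norm{\EE\hat g-g(x)}^2\le5S_1^2/r .
\]
\end{prop}

\begin{thm}\label{thm:upper}
If $F$ is $\mu$-strongly convex and Assumption \ref{as:sens} holds, then the output of DP-PL satisfies
\[
\EE F(\hat x)-F^*\le 8000\,\frac{S_1^2}{\mu}\,\frac{(1+\ln d)(1+\lceil\log_2r\rceil)}{r}.
\]
\end{thm}

Neither the method nor the bound involves $L$ or an estimate of the initial error. We have not optimized the constant.

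\section{Lower Bounds for Laplace Gradient Methods}\label{sec:lower}

Both lower bounds use the same family of losses. A data point is a convex function $\phi$ with an $(L-\mu)$-Lipschitz gradient and $\sup_x\norm{\nabla\phi(x)}_1\le S_1/2$, and
\begin{equation}\label{eq:family}
f(x;\phi)=\phi(x)+\frac\mu2\norm{x}^2 .
\end{equation}
Every loss belongs to $\mathcal S_{\mu,L}$. Linear functions are admissible, so the sensitivity is exactly $S_1$ at every point, and the state-dependent calibration of DP-SHB gives no saving. Our datasets consist of $n$ copies of one $\phi$. Subsampling then leaves the gradient unchanged, and by \eqref{eq:cost} it cannot lower the cost of a query.

\subsection{Arbitrary adaptive budgets}

\begin{thm}\label{thm:lower}
For each $\delta\in(0,1/4]$ there are $c_\delta,\rho_\delta>0$ with the following property. Suppose that
\[
\rho:=\min\big\{r,\ \ln\kappa,\ d^{2/(1+2\delta)}\big\}\ge\rho_\delta .
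\]
Then every Laplace gradient method has a dataset with losses \eqref{eq:family} on which
\[
\EE F(\hat x)-F^*\ \ge\ c_\delta\,\frac{S_1^2}{\mu}\,\min\Big\{\frac1r,\ \frac{d\,\rho^{1/2-\delta}}{r^2}\Big\}\ln^2\rho .
\]
\end{thm}

Taking $\rho=r$ and comparing with Theorem \ref{thm:upper} determines the optimal error.

\begin{cor}\label{cor:exact}
Fix $\delta\in(0,1/4]$ and $C\ge1$. For large $r$, for $r^{1/2+\delta}\le d\le r^C$ and for $\kappa\ge e^r$, the smallest worst-case error of a Laplace gradient method is
\[
\Theta\Big(\frac{S_1^2\ln^2(n\epsilon)}{\mu\,n\epsilon}\Big),
\]
with constants depending only on $\delta$ and $C$. In particular, this is the order of the best guarantee that holds for all condition numbers.
\end{cor}

We sketch the argument here and give the proof in Appendix \ref{app:lower}. The function $\phi$ is a smoothed maximum of random affine pieces, whose slopes have a common unknown mean. A good output must estimate this mean, but a query sees only one slope. The coordinates form about $\ln\rho$ groups, and the nonzero entries of a slope become larger and rarer from one group to the next.

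An entry can be told apart from the many zeros around it only when its size is about $\ln\rho$ times the noise scale. This gives one logarithm. Moreover, the budget spent on a piece is used efficiently in only a bounded number of groups. In the others, the entries are either invisible or measured far more accurately than necessary. This gives the second logarithm.

The main difficulty is that the identity of the active piece also carries information, and it depends on all pieces at once. We cannot afford to disclose it at every query, since the number of queries is unrestricted. We show that most cheap queries can be answered with pure noise, so that about $\rho^{4/5}$ disclosures suffice.

\begin{rem}
Theorem \ref{thm:lower} limits gradient perturbation, and other private algorithms can do better on the same instances. Let $\rho=r$ and $d=\lceil r^{1/2+\delta}\rceil$. The hard functions then satisfy $\norm{\nabla\phi}\le G:=S_1r^{-1/4}$. For such losses, localization followed by the exponential mechanism \cite{BST} has error $O(d^2G^2\ln n/(\mu r^2))$. In units of $S_1^2/\mu$ this is $O(r^{-3/2+2\delta}\ln n)$.
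\end{rem}

\subsection{Increasing budgets}

For $D\ge1$, call a method \emph{$D$-monotone} if $b_t\le Db_s$ for all $s\le t$ on every run. On the family \eqref{eq:family}, DP-SHB, DP-NAG, DP-MASG and the optimized DP-NAG of \cite{KBGY} are $1$-monotone.

The optimized DP-MASG, with the stages prescribed in \cite[Section 4.2]{KBGY}, is $4$-monotone. Indeed, it uses $b_t\propto a_{T,t}^{-1/3}$, where $a_{T,t}$ are the weights in its error bound. Across $k$ changes of stage, these weights fall by a factor of at most $8^{k+1}$. Each of the $k-1$ complete stages in between raises them by a factor of at least $8$.

\begin{thm}\label{thm:mono}
There are absolute constants $c,\omega_0>0$ with the following property. Suppose that $d\ge r$ and
\[
\omega:=\min\big\{(r/D)^{1/3},\ \kappa^{1/4}/D^{1/2}\big\}\ge\omega_0 .
\]
Then every $D$-monotone Laplace gradient method has a dataset with losses \eqref{eq:family} on which
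\[
\EE F(\hat x)-F^*\ge c\,\frac{S_1^2}{\mu}\,\frac{\omega}{r}.
\]
\end{thm}

The proof is in Appendix \ref{app:mono}. The objective poses two tasks in a fixed order, with the first hiding the second in the manner of the wall function of \cite{BJLLS}. The first task needs an accurate gradient and the second needs many gradients. Once a monotone method has paid for the first, its queries are too expensive for the second.

\begin{rem}
Let $r\le d\le r^C$ and $\kappa\ge r^2$. In units of $S_1^2/\mu$, constant $D$ forces an error of order $r^{-2/3}$, while DP-PL attains $O(\ln^2r/r)$. Any method that matches DP-PL must have $D=\Omega(r/\ln^6r)$. DP-PL itself has $D\le r$, so the size of its fluctuations is necessary up to logarithms.
\end{rem}

\section{Conclusions}

We have determined, up to a constant, the best guarantee that Laplace gradient methods can give uniformly in the condition number, for polynomial dimensions above $(n\epsilon)^{1/2+\delta}$. A power-law schedule attains it. In high dimension, the increasing schedules obtained by optimizing the bound for Nesterov's method lose a polynomial factor, and no change of the update rule removes this loss.

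The dependence on moderate condition numbers is not settled. The matching lower bound of Corollary \ref{cor:exact} uses an exponentially large $\kappa$. When $d\ge\ln\kappa$ and $n\epsilon\gg\sqrt\kappa\,d$, Theorem \ref{thm:lower} shows only that the factor $\sqrt\kappa$ in \eqref{eq:old} cannot be reduced below $(\ln\kappa)^{1/2-o(1)}$. Our lower bounds also do not cover methods that combine exact gradients from several points before adding noise.

\appendix
\section{Definitions and Known Results}\label{app:known}

\begin{defn}
An algorithm $\mathcal A$ is $\epsilon$-differentially private if $\PP[\mathcal A(Y)\in O]\le e^\epsilon\,\PP[\mathcal A(Y')\in O]$ for every measurable $O$ and all datasets $Y,Y'$ that differ in one entry.
\end{defn}

We use the following standard facts; see \cite{BLM} for the first two.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $X$ is a sum of independent terms with $|X_k|\le a_k$, then $\EE e^{t(X-\EE X)}\le\exp(t^2\sum_ka_k^2/2)$. Hence $\PP[X-\EE X\ge u]\le\exp(-u^2/(2\sum_ka_k^2))$ for $u\ge0$.
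\item \emph{The variational inequality.} For bounded $h$, $\EE_Qh\le\KL(Q\|Q_0)+\ln\EE_{Q_0}e^h$.
\item \emph{Stepwise coupling.} The total variation distance between two sequential processes is at most the expected sum, under either process, of the distances between their next-step laws.
\end{itemize}

Let $P_v^\lambda$ be the law of $v$ plus independent $\mathrm{Laplace}(1/\lambda)$ noise in each coordinate.

\begin{lem}[Laplace shifts]\label{lem:lap}
Let $X=\ln(dP_v^\lambda/dP_0^\lambda)$ and $\nu\ge\lambda\norm v$. Both $|X|$ and the total variation distance between $P_v^\lambda$ and $P_0^\lambda$ are at most $\lambda\norm v_1$. Under $P_0^\lambda$,
\[
\EE e^{t(X-\EE X)}\le e^{t^2\nu^2/2},\qquad -\nu^2/2\le\EE X\le0,\qquad \EE e^{2X}\le e^{2\nu^2}.
\]
\end{lem}
\begin{proof}
The variable $X$ is a sum of independent terms bounded by $\lambda|v_k|$, and $\EE e^X=1$. The distance is $\EE(1-e^X)_+\le\lambda\norm v_1$. The rest follows from Hoeffding's lemma and Jensen's inequality.
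\end{proof}

\begin{lem}[Local smoothing]\label{lem:smooth}
Let $\psi$ be the maximum of finitely many convex $G$-Lipschitz pieces whose subgradients have $L_1$ norm at most $s$. Its Moreau envelope with parameter $\ell$,
\[
\phi(x)=\min_y\big\{\psi(y)+\tfrac\ell2\norm{x-y}^2\big\},
\]
is convex, has an $\ell$-Lipschitz gradient, and satisfies $\norm{\nabla\phi}_1\le s$ and $\psi-G^2/(2\ell)\le\phi\le\psi$. Deleting pieces whose values at $x$ are below $\psi(x)-2G^2/\ell$ does not change $\nabla\phi(x)$.
\end{lem}
\begin{proof}
The first claims are standard, as is the formula $\nabla\phi(x)=\ell(x-y)\in\partial\psi(y)$ at the minimizing $y$. The formula shows that $y$ lies within $G/\ell$ of $x$, both before and after the deletion. The two maxima agree on that ball.
\end{proof}

\section{Omitted Proofs}

\subsection{Proof of Proposition \ref{prop:mom}}\label{app:mom}

Write $g=g(x)$. For $j\ge1$, let $U_j$ be the result of applying $\mathcal T_{\tau_j}$ to $g$ plus $\mathrm{Laplace}(\tau_j/H)$ noise. Put $U_0=0$ and $R_j=\EE\norm{U_j-g}^2$.

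For scalars with $|z|\le\tau$, we have $|\mathcal T_\tau(u+z)-u|\le\min\{|u|,2\tau\}$. Since $\mathcal T_\tau$ is $1$-Lipschitz, a general $z$ adds at most $(|z|-\tau)_+$. If $z$ is $\mathrm{Laplace}(\tau/H)$, then $\EE(|z|-\tau)_+^2=2e^{-H}\tau^2/H^2\le\tau^2/d$. Therefore
\begin{equation}\label{eq:risk}
R_j\le2\sum_{k=1}^d\min\{g_k^2,4\tau_j^2\}+2\tau_j^2 ,
\end{equation}
and this also holds for $j=0$. Splitting the sum at $2^j=2S_1/|g_k|$ gives $\sum_{j\ge0}2^j\min\{g_k^2,4\tau_j^2\}\le8S_1|g_k|$. Hence $\sum_{j=0}^J2^jR_j\le20S_1^2$.

By Proposition \ref{prop:priv}, the two terms in \eqref{eq:est} are distributed as $U_j$ and $U_{j-1}$. Since $p_j\ge2^{-j}$,
\[
\EE\norm{\hat g}^2\le\sum_{j=1}^J2^{j+1}(R_j+R_{j-1})\le120S_1^2 .
\]
The mean telescopes to $\EE U_J$. By \eqref{eq:risk}, the squared bias is at most $R_J\le4\tau_JS_1+2\tau_J^2\le5S_1^2/r$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

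We have $\norm{\nabla F(z_1)}\le S_1$. Thus $\norm{z_1-x^*}\le S_1/\mu$ and $F(z_1)-F^*\le S_1^2/(2\mu)$, which settles the case $T=0$.

Let $T\ge1$. We first analyze independent levels, without redrawing, by the weighted averaging argument of \cite{LSB}. From $z_t=x_t+\alpha_t\nabla f_0(x_t)$ we obtain
\[
\norm{z_{t+1}-x^*}^2=\norm{z_t-x^*}^2-\norm{z_t-x_t}^2-2\alpha_t\ip{\nabla f_0(x_t)+\hat g_t}{x_t-x^*}+\alpha_t^2\norm{\hat g_t}^2 .
\]
Put $B=5S_1^2/(\mu r)$. By strong convexity, Proposition \ref{prop:mom} and Young's inequality, the conditional mean of the inner product is at least $F(x_t)-F^*+\frac\mu4\norm{x_t-x^*}^2-B$. Also, with $s=\alpha_t\mu/2\le1$,
\[
\norm{z_t-x_t}^2+s\norm{x_t-x^*}^2\ge\tfrac s2\norm{z_t-x^*}^2 .
\]
So $Z_t=\EE\norm{z_t-x^*}^2$ and $E_t=\EE F(x_t)-F^*$ satisfy
\[
Z_{t+1}\le\frac{t+1}{t+3}Z_t-2\alpha_t(E_t-B)+120\alpha_t^2S_1^2 .
\]
Multiplying by $\mu(t+2)(t+3)/16$ and summing gives $\sum_t(t+2)(E_t-B)\le481TS_1^2/\mu$. Since $\sum_t(t+2)\ge T^2/2$ and $T\le r$, convexity bounds the error by $1000S_1^2/(\mu T)$.

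Redrawing amounts to conditioning on an event of probability at least $1/2$. This at most doubles the mean of the nonnegative variable $F(\hat x)-F^*$. Finally, $T\ge r/(4H(J+1))$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{Normalization.} In this proof and the next, we measure $x$ in units of $S_1/(\mu r)$ and $F$ in units of $S_1^2/(\mu r^2)$. Then $F=\phi+\frac12\norm\cdot^2$, and a convex $\phi$ is admissible if its gradient is $(\kappa-1)$-Lipschitz and $\norm{\nabla\phi}_1\le r/2$. Call $\lambda_t=S_1/(rb_t)$ the \emph{precision} of query $t$. After subtracting $x_t$, the method receives a sample from $P^{\lambda_t}_{\nabla\phi(x_t)}$, and \eqref{eq:cost} gives
\begin{equation}\label{eq:budget}
\sum_t\lambda_t\le1 .
\end{equation}
We bound the average error over a random $\phi$. We may therefore fix the method's own randomness and treat it as deterministic. Symbols introduced below are local to each proof.

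\begin{prop}\label{prop:block}
For $\rho\ge\rho_\delta$ there is a random convex function $\phi$ of at most $\rho^{1/2+\delta}$ variables, with an $(e^\rho-1)$-Lipschitz gradient, $\norm{\nabla\phi}_1\le\rho/2$ and $\norm{\nabla\phi}\le\rho^{3/4}$, on which every method satisfying \eqref{eq:budget} has average error at least $2c_\delta\rho\ln^2\rho$.
\end{prop}

To deduce the theorem, add $\lfloor\min\{r/\rho,\,d/\rho^{1/2+\delta}\}\rfloor\ge1$ independent copies of $\phi$ on disjoint blocks of coordinates. The sum is admissible. A method for the sum yields a method for any one block, by simulating the other blocks and their noise. The errors of the blocks add up to at least $c_\delta\min\{r,d\rho^{1/2-\delta}\}\ln^2\rho$, as required.

It remains to prove the proposition. All asymptotic notation refers to $\rho\to\infty$ with $\delta$ fixed, and is uniform over the method and the parameter $\theta$ below.

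\paragraph{The objective.} Set
\[
J=\Big\lfloor\frac\delta4\log_2\rho\Big\rfloor,\quad P=\Big\lfloor\frac{\rho^{1/2+\delta}}J\Big\rfloor,\quad q=JP,\quad a=\frac\rho{4q},\quad \beta=\frac J{72\sqrt a},\quad N=\lceil\rho\rceil .
\]
For large $\rho$ we have $\beta\le1/2$. Split $q$ coordinates into $J$ groups of size $P$, and put $p_j=2^{-J-j}$ for $1\le j\le J$. Draw $\theta$ uniformly from $[-\beta,\beta]^q$. Given $\theta$, for each $i\le N$ and each coordinate $k$ in group $j$, independently draw $\sigma_{ik}\in\{-1,0,1\}$ with
\[
\PP_\theta[\sigma_{ik}=\pm1]=\frac{p_j(1\pm\theta_k)}2,\qquad\text{and set}\quad v_{ik}=\frac a{p_j}\sigma_{ik}.
\]
Thus $\EE_\theta v_i=a\theta$ and $|v_{ik}|\le M:=\rho^{(1-\delta)/2}$. Draw independent offsets $c_i$ uniformly from $[0,1]$. Let $\phi$ be the Moreau envelope, with parameter $\ell=e^\rho-1$, of
\[
\psi(x)=\max_{i\le N}\{\ip{v_i}x+c_i\}.
\]

Let $n_{ij}$ count the nonzero entries of $v_i$ in group $j$, and let $\mathcal G$ be the event that $n_{ij}\le2Pp_j$ for all $i,j$. Since $Pp_j\ge\sqrt\rho$, the Chernoff bound gives $\PP_\theta[\mathcal G^c]\le NJe^{-\sqrt\rho/3}$. On $\mathcal G$,
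\[
\norm{v_i}_1\le2qa=\rho/2,\qquad \norm{v_i}\le\sqrt{M\rho/2}\le G:=\rho^{3/4}.
\]
We condition on $\mathcal G$ only at the end. Until then, the method is run on $\phi$ whether or not $\mathcal G$ holds.

Define the scores
\[
s_{ik}=\frac{\partial}{\partial\theta_k}\ln\PP_\theta[\sigma_{ik}]=\frac{\sigma_{ik}}{1+\theta_k\sigma_{ik}},\qquad W_k=\sum_{i=1}^Ns_{ik}.
\]
They have mean zero, and $|s_{ik}|\le2|\sigma_{ik}|$.

\begin{lem}\label{lem:score}
For every $\theta$, and every function $\hat\theta\in[-\beta,\beta]^q$ of the responses,
\[
\sum_{k=1}^q\big|\EE_\theta[\hat\theta_kW_k]\big|\le\frac q6+o(q).
\]
\end{lem}

\begin{proof}
Fix $\theta$. Steps 1--3 modify the responses, changing the joint law of the pieces and the responses by $O(\rho^{-2})$ in total variation. Since $|\hat\theta_kW_k|\le N$, this changes the sum in the lemma by $o(q)$. Steps 4 and 5 bound the sum for the modified process.

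\emph{Step 1: each query sees one piece.} Let $i(x)$ be the first index attaining $\psi(x)$, and answer each query with $v_{i(x)}$ in place of $\nabla\phi(x)$. On $\mathcal G$, Lemma \ref{lem:smooth} shows that these vectors agree unless two pieces have values within $\tau=2G^2/\ell$ of each other at $x$. Call such a point \emph{tied}.

If all responses were pure noise, the queries would be independent of the offsets, and each would be tied with probability at most $N^2\tau$. On $\mathcal G$, the actual responses have density at most $e^{\rho/2}$ relative to pure noise, by Lemma \ref{lem:lap} and \eqref{eq:budget}. Stepwise coupling therefore bounds the change by
\[
\PP_\theta[\mathcal G^c]+\EE_\theta\Big[\mathbf 1_{\mathcal G}\sum_t\rho\lambda_t\mathbf 1\{x_t\text{ is tied}\}\Big]\le\PP_\theta[\mathcal G^c]+\rho e^{\rho/2}N^2\tau=O(\rho^{-2}).
\]

\emph{Step 2: most cheap queries are pure noise.} Put $A=\rho^{4/5}$, and call a query \emph{cheap} if its precision satisfies $\lambda<1/A$. For such a query, put $\pi=A\lambda$ and $\nu=G\lambda$, so that $\pi/\nu=\rho^{1/20}$. For $\norm v\le G$, let $X$ be as in Lemma \ref{lem:lap}. Under $P_0^\lambda$,
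\[
\zeta:=\EE(1-\pi-e^X)_+\le\EE(-X-\pi)_+\le\nu\,\EE e^{(-X-\pi)/\nu}\le\nu\exp(1-\rho^{1/20}).
\]
Let $R_v^\lambda$ be the probability law with density $(e^X-1+\pi)_+/(\pi+\zeta)$ relative to $P_0^\lambda$. Comparing densities shows that the distance between $P_v^\lambda$ and $(1-\pi)P_0^\lambda+\pi R_v^\lambda$ is at most $\zeta$. Moreover, $\mathrm{Var}(e^X)\le e^{2\nu^2}-1\le\pi^2$, so
\begin{equation}\label{eq:R}
\KL(R_v^\lambda\|P_0^\lambda)\le\ln\frac{\EE(e^X-1+\pi)^2}{\pi^2}\le\ln2 .
\end{equation}
For $\norm v>G$, set $R_v^\lambda=P_0^\lambda$.

Now toss a coin at each query, and declare the query \emph{active} with probability $\min\{1,A\lambda\}$. Answer an inactive query from $P_0^\lambda$, an active cheap query from $R^\lambda_{v_{i(x)}}$, and any other query from $P^\lambda_{v_{i(x)}}$. By \eqref{eq:budget}, the change is at most $\PP_\theta[\mathcal G^c]+G\exp(1-\rho^{1/20})$, and the expected number of active queries is at most $A$.

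\emph{Step 3: a communication protocol.} Give the piece $(v_i,c_i)$ to player $i$. We generate the responses on a public transcript, which also records the coins. Each message will depend only on the earlier transcript, fresh randomness and at most one player's piece. The likelihood of a transcript then factors over the players. Hence the pieces remain independent given the transcript, and a message changes only its sender's conditional law.

At an active query $x$, put $Z_i=\ip{v_i}x+c_i$. Let $\Phi$ be the average of the distribution functions of $Z_1,\dots,Z_N$, given the current transcript. It is continuous because the offsets have densities. With $K=N^5$, player $i$ takes the label $\max\{1,\lceil K\Phi(Z_i)\rceil\}$. Each label has total probability $N/K$ over the players. By independence, two players share a label with probability at most $N^2/K$.

For $l=K,K-1,\dots,1$, ask the players in turn whether their label is $l$, and stop at the first positive answer. This exchange has at most $NK$ outcomes. The selected player generates the response from its own slope, as in Step 2. Unless two labels coincide, the selected player is $i(x)$. The total change is thus at most $AN^2/K\le\rho^{-2}$. The protocol depends on $\theta$, which causes no difficulty because $\theta$ is fixed.

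Let $\Pi$ be the final transcript, and put $\bar s_{ik}=\EE[s_{ik}\mid\Pi]$. The conditional means of the scores along the transcript are martingales starting at zero, and each message moves those of at most one player. Orthogonality of martingale increments gives
\begin{equation}\label{eq:orth}
\sum_k\EE\big(\EE[W_k\mid\Pi]\big)^2=\sum_{i,k}\EE\,\bar s_{ik}^{\,2}.
\end{equation}

\emph{Step 4: labels and cheap queries reveal little.} Consider a reference process with the same pieces, method and coins. In it, each exchange has a uniformly random outcome among the $NK$ possibilities, and all cheap queries are answered from $P_0^\lambda$. Any other query is still answered from $P_{v_i}^\lambda$, where $i$ is the selected player. By the chain rule and \eqref{eq:R}, the divergence of the protocol from the reference process, for the joint law of the pieces and the transcript, is at most $A\ln(2NK)$.

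Let $Q_\Pi$ and $Q_\Pi^0$ be the conditional laws of the pieces given $\Pi$ in the two processes. Applying the chain rule in the other order gives $\EE\,\KL(Q_\Pi\|Q^0_\Pi)\le A\ln(2NK)$.

The Laplace density factors over the coordinates, so all the $\sigma_{ik}$ are independent under $Q_\Pi^0$. Write $\bar s^0_{ik}$ for the mean of $s_{ik}$ under this law. For any array $\xi$, the variational inequality and Hoeffding's lemma give $\ip{\xi}{\bar s-\bar s^0}\le\KL(Q_\Pi\|Q_\Pi^0)+2\norm{\xi}^2$. Choosing $\xi=(\bar s-\bar s^0)/4$ yields
\begin{equation}\label{eq:transport}
\sum_{i,k}\EE(\bar s_{ik}-\bar s_{ik}^0)^2\le8A\ln(2NK).
\end{equation}

\emph{Step 5: summing over the scales.} Let $\Lambda_i$ be the total precision of the queries that are not cheap and are answered by player $i$. It is a function of $\Pi$, and $\sum_i\Lambda_i\le1$. Put $u_{ij}=\Lambda_ia/p_j$. Call the pair $(i,j)$ \emph{light} if $u_{ij}\le J/8$, and \emph{heavy} otherwise.

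Suppose that $(i,j)$ is light and $k$ is in group $j$, and write $u=u_{ij}$. In the reference process, the likelihood ratios $L_\pm$ of $\sigma_{ik}=\pm1$ against $\sigma_{ik}=0$ lie in $[e^{-u},e^u]$. By Bayes' formula,
\[
|\bar s_{ik}^0|\le\frac{p_j|L_+-L_-|}{2(1-p_j)}\le p_j(e^u-e^{-u}).
\]
Using $(e^u-e^{-u})^2\le2ue^{2u}$ and $p_j\le2^{-J}$, we get $(\bar s_{ik}^0)^2\le2a\Lambda_ie^{-J/4}$. These bounds sum to at most $\rho e^{-J/4}/2$. Together with \eqref{eq:transport}, this shows that the light pairs contribute at most
\[
\rho e^{-J/4}+16A\ln(2NK)=o(\rho/J^2)
\]
to the right side of \eqref{eq:orth}.

For a heavy pair, Jensen's inequality gives
\[
\sum_{k\text{ in group }j}\bar s_{ik}^{\,2}\le4\,\EE[n_{ij}\mid\Pi]\le8Pp_j+4P\,\PP[\mathcal G^c\mid\Pi].
\]
Heavy pairs have $p_j<8a\Lambda_i/J$. The $p_j$ form a geometric sequence, so for fixed $i$ their sum over the heavy pairs is at most $16a\Lambda_i/J$. The heavy pairs therefore contribute at most $128Pa/J+o(1)=32\rho/J^2+o(1)$.

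For large $\rho$, \eqref{eq:orth} is thus at most $36\rho/J^2$. Since $\hat\theta$ is a function of $\Pi$, the Cauchy--Schwarz inequality bounds $\sum_k|\EE[\hat\theta_kW_k]|$ by $\beta\sqrt{36q\rho}/J=q/6$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:block}]
Let $\hat\theta$ be the projection of $-\hat x/a$ onto $[-\beta,\beta]^q$. In the original process, $\theta$ affects the responses only through $\sigma$. Hence $\partial_{\theta_k}\EE_\theta\hat\theta_k=\EE_\theta[\hat\theta_kW_k]$. Integration by parts and Lemma \ref{lem:score} give
\[
\EE\ip\theta{\hat\theta}=\sum_k\EE\Big[\frac{\beta^2-\theta_k^2}2\,\EE_\theta[\hat\theta_kW_k]\Big]\le\Big(\frac1{12}+o(1)\Big)q\beta^2 .
\]
Since $\EE\norm\theta^2=q\beta^2/3$, it follows that
\begin{equation}\label{eq:estlb}
a^2\,\EE\norm{\hat\theta-\theta}^2\ge\Big(\frac16-o(1)\Big)\Delta,\qquad\text{where }\Delta:=qa^2\beta^2=\frac{\rho J^2}{4\cdot72^2}.
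\end{equation}

We now pass from estimation to optimization. The average slope $\bar v$ satisfies $\EE\norm{\bar v-a\theta}^2\le qaM/N=o(\Delta)$. Hoeffding's inequality gives
\[
\PP\Big[\max_i\ip{a\theta-v_i}{a\theta}>\rho^{-\delta/4}\Delta\Big]\le N\exp\Big(-\frac{\rho^{-\delta/2}\Delta}{2M^2}\Big)=o(1).
\]
So there is an event of probability $1-o(1)$, contained in $\mathcal G$, on which $\norm{\bar v-a\theta}^2=o(\Delta)$ and
\[
F^*\le F(-a\theta)\le-\tfrac12\norm{a\theta}^2+o(\Delta).
\]
On this event we also have $\phi(x)\ge\ip{\bar v}x-1$ for all $x$. Using $\norm{a\theta}^2\le\Delta$, we obtain
\[
F(\hat x)-F^*\ge\tfrac12\norm{\hat x+\bar v}^2-o(\Delta)\ge\tfrac14\norm{\hat x+a\theta}^2-o(\Delta)\ge\tfrac14a^2\norm{\hat\theta-\theta}^2-o(\Delta).
\]
Since $a^2\norm{\hat\theta-\theta}^2\le4\Delta$ always, \eqref{eq:estlb} gives $\EE[(F(\hat x)-F^*)\mathbf 1_{\mathcal G}]\ge(1/24-o(1))\Delta$. The law of $\phi$ conditioned on $\mathcal G$ therefore has all the required properties.
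\end{proof}

\subsection{Proof of Theorem \ref{thm:mono}}\label{app:mono}

We keep the normalization of Appendix \ref{app:lower}. Let $\eta=1/400$, let $\gamma\in(0,1)$ be a small absolute constant, and take $\omega_0$ large in terms of $\gamma$.

\paragraph{The objective.} Set
\[
N=\Big\lfloor\frac{D\omega^2}4\Big\rfloor,\quad a=\gamma\omega,\quad \Gamma=\frac{ra}8,\quad g=\sqrt{N\Gamma},\quad P=\Big\lfloor\frac{\eta\Gamma}{a^2}\Big\rfloor,\quad R=a\sqrt P .
\]
Since $D\omega^3\le r$ and $D\omega^2\le\sqrt\kappa$, we have
\[
g\le r/4,\qquad N+P\le r,\qquad 8N^2\le\kappa-1,\qquad P\ge\eta r^{2/3}/16,\qquad \eta\Gamma/2\le R^2\le\eta\Gamma .
\]
Draw $\theta$ uniformly from $\{-a,a\}^P$. Put $c_i=\min\{\xi_i,1\}$, where $\xi_1,\dots,\xi_N$ are independent exponential variables of mean one. For $x=(u,w)\in\RR^P\times\RR^N$, define
\[
\psi_i(x)=gw_i-\Gamma c_i\quad(1\le i\le N),\qquad \psi_0(x)=g\max_iw_i+\frac{2\Gamma}R\norm{u-\theta}-\Gamma .
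\]
Let $\phi$ be the Moreau envelope of $\max_{0\le i\le N}\psi_i$ with parameter $8N^2$. The subgradients of the pieces have $L_1$ norm at most $g+2\Gamma/a\le r/2$, so $\phi$ is admissible. Their squared Euclidean norms are at most $g^2+8\Gamma/\eta\le2g^2$. By Lemma \ref{lem:smooth}, smoothing changes values by at most $\Gamma/(8N)$, and pieces more than $\tau=\Gamma/(2N)$ below the maximum do not affect the gradient.

The function $\Psi(w)=\max_{i\ge1}\psi_i+\frac12\norm w^2$ is minimized at
\[
w_i^*=\frac gN(c_i-1-\bar c),\qquad \bar c=\frac1N\sum_ic_i .
\]
Indeed, all its pieces are equal there, and $-w^*/g$ is a probability vector. When $u=\theta$ we have $\psi_0\le\max_{i\ge1}\psi_i$, so $F^*\le\Psi(w^*)+R^2/2$. By strong convexity of $\Psi$,
\begin{equation}\label{eq:gapmono}
F(u,w)-F^*\ge\frac12\norm{w-w^*}^2-\frac\Gamma{800}-\frac\Gamma{8N}.
\end{equation}

Put $\lambda_*=24D/N$. Call the first query with precision above $\lambda_*$, and all queries after it, \emph{late}. Call the others \emph{early}. By $D$-monotonicity and \eqref{eq:budget}, there are at most $N/24$ late queries.

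\paragraph{Early queries.} Modify the process by answering early queries with the envelope of $\psi_0$ alone. If $\norm{u-\theta}\ge3R/4$, then $\psi_0$ exceeds every other piece by at least $\Gamma/2$, and the gradient is unchanged. The change in total variation is therefore at most $r\,\EE V$, where the mean is taken in the modified process and
\[
V=\sum_{t\text{ early}}\lambda_t\mathbf 1\{\norm{u_t-\theta}<3R/4\}\in[0,1].
\]

The envelope of $\psi_0$ is a function of $w$ that does not involve $\theta$, plus a function of $u$ whose gradient has squared norm at most $8\Gamma/\eta$. Let $\EE_0$ refer to the early phase with this $u$-gradient replaced by zero. Under $\EE_0$ the queries are independent of $\theta$. The event $\norm{u-\theta}<3R/4$ implies $\ip{u/\norm u}\theta>\sqrt7R/4$. Hoeffding's inequality thus gives $\EE_0V\le e^{-7P/32}$.

Let $\mathcal L$ be the likelihood ratio of the modified early phase against the law underlying $\EE_0$. The early precisions satisfy $\sum\lambda_t^2\le\lambda_*$. Applying Lemma \ref{lem:lap} successively to the queries gives
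\[
\EE_0\mathcal L^2\le\exp(16\lambda_*\Gamma/\eta)\le\exp(32\lambda_*a^2P/\eta^2)\le e^{3P/32}.
\]
The last inequality holds for small $\gamma$, because $\lambda_*a^2\le192\gamma^2$. By the Cauchy--Schwarz inequality and $V^2\le V$, the modification changes the process by at most $re^{-P/16}$. After the modification, the early responses are independent of $c$.

\paragraph{Late queries.} Reveal $\theta$, and reveal $c$ gradually as follows. For each $i$, keep a number $l_i\in[0,1]$, initially zero. Either $i$ is \emph{known} and $c_i=l_i$, or we know only that $c_i>l_i$. At a query $x$, lower a level $y$ continuously from above. For each unknown $i$, raise $l_i$ just enough to maintain $gw_i-\Gamma l_i\le y$, and declare $i$ known when $l_i$ reaches $c_i$.

The first stage ends when $y$ meets the value of a known piece, that is, when $y=\max_{i\ge1}\psi_i(x)$. In a second stage, lower $y$ by a further $\tau$. All unknown pieces are then more than $\tau$ below the maximum, so the revealed information determines $\nabla\phi(x)$.

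Put $U=\sum_il_i$, and call the event that $l_i$ reaches $\xi_i$ a \emph{hit}. By the memoryless property, the residuals $\xi_i-l_i$ of the unknown indices remain independent exponential variables, and hits occur at unit rate as $U$ grows. A hit ends the first stage, so that stage increases $U$ by at most one in expectation. The second stage increases $U$ by at most $N\tau/\Gamma=1/2$. At the end, both $\EE U$ and the expected number of hits are at most $N/16$.

On average, therefore, at least $13N/16$ indices remain unknown and have $l_i\le1/2$. For each of them, $c_i-l_i$ is at most $1/4$ with probability at least $1/5$, and at least $1/2$ with probability at least $3/5$. Its conditional variance is thus at least $1/150$. By conditional independence, every estimate $\hat w$ in the modified process satisfies
\[
\EE\norm{\hat w-w^*}^2\ge\frac{g^2}{N^2}\Big(1-\frac1N\Big)\frac{13N}{16\cdot150}\ge\frac\Gamma{200}.
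\]

Apply this to the projection of the output's $w$-part onto the ball of radius $2\sqrt\Gamma$. That ball contains $w^*$, so projecting does not increase the squared error and bounds it by $16\Gamma$. Returning to the original process and using \eqref{eq:gapmono}, we find
\[
\EE[F(\hat x)-F^*]\ge\Gamma\Big(\frac1{800}-\frac1{8N}-8re^{-P/16}\Big)\ge\frac\Gamma{1000}=\frac{\gamma}{8000}\,r\omega .
\]
Undoing the normalization proves the theorem. \qed

{\small
\begin{thebibliography}{99}

\bibitem{ACMT} {\sc J.~Acharya, C.~L. Canonne, P.~Mayekar, and H.~Tyagi}, {\em Information-constrained optimization: Can adaptive processing of gradients help?}, in NeurIPS, 2021.

\bibitem{MASG} {\sc N.~S. Aybat, A.~Fallah, M.~G\"urb\"uzbalaban, and A.~Ozdaglar}, {\em A universally optimal multistage accelerated stochastic gradient method}, in NeurIPS, 2019.

\bibitem{BBG} {\sc B.~Balle, G.~Barthe, and M.~Gaboardi}, {\em Privacy amplification by subsampling: Tight analyses via couplings and divergences}, in NeurIPS, 2018.

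\bibitem{BHO} {\sc L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur}, {\em Lower bounds for learning distributions under communication constraints via Fisher information}, Journal of Machine Learning Research, 21 (2020).

\bibitem{BST} {\sc R.~Bassily, A.~Smith, and A.~Thakurta}, {\em Private empirical risk minimization: Efficient algorithms and tight error bounds}, in FOCS, 2014.

\bibitem{BS} {\sc U.~Biccari and Y.~Song}, {\em When to spend privacy: Optimal allocation in private learning}, arXiv:2610.39954 (2026).

\bibitem{BG} {\sc J.~H. Blanchet and P.~W. Glynn}, {\em Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization}, in Winter Simulation Conference, 2015.

\bibitem{BLM} {\sc S.~Boucheron, G.~Lugosi, and P.~Massart}, {\em Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{BJLLS} {\sc S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford}, {\em Complexity of highly parallel non-smooth convex optimization}, in NeurIPS, 2019.

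\bibitem{CWZ} {\sc T.~T. Cai, Y.~Wang, and L.~Zhang}, {\em Score attack: A lower bound technique for optimal differentially private learning}, arXiv:2303.07152 (2023).

\bibitem{DJ} {\sc D.~L. Donoho and I.~M. Johnstone}, {\em Minimax risk over $\ell_p$-balls for $\ell_q$-error}, Probability Theory and Related Fields, 99 (1994).

\bibitem{DR} {\sc C.~Dwork and A.~Roth}, {\em The algorithmic foundations of differential privacy}, Foundations and Trends in Theoretical Computer Science, 9 (2014).

\bibitem{DSSUV} {\sc C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan}, {\em Robust traceability from trace amounts}, in FOCS, 2015.

\bibitem{GGKKM} {\sc B.~Ghazi, C.~Guzm\'an, P.~Kamath, R.~Kumar, and P.~Manurangsi}, {\em Differentially private optimization with sparse gradients}, arXiv:2404.10881 (2024).

\bibitem{GN} {\sc C.~Guzm\'an and A.~Nemirovski}, {\em On lower complexity bounds for large-scale smooth convex optimization}, Journal of Complexity, 31 (2015).

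\bibitem{HWZ} {\sc J.~Hong, Z.~Wang, and J.~Zhou}, {\em Dynamic privacy budget allocation improves data efficiency of differentially private gradient descent}, arXiv:2101.07413 (2021).

\bibitem{Ker} {\sc P.~Kerger}, {\em Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values}, arXiv:2607.13335 (2026).

\bibitem{KHP} {\sc F.~Koufogiannis, S.~Han, and G.~J. Pappas}, {\em Gradual release of sensitive data under differential privacy}, Journal of Privacy and Confidentiality, 7 (2016).

\bibitem{KBGY} {\sc N.~Kuru, \c{S}.~\.{I}. Birbil, M.~G\"urb\"uzbalaban, and S.~Y{\i}ld{\i}r{\i}m}, {\em Differentially private accelerated optimization algorithms}, arXiv:2008.01989 (2020).

\bibitem{LSB} {\sc S.~Lacoste-Julien, M.~Schmidt, and F.~Bach}, {\em A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method}, arXiv:1212.2002 (2012).

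\bibitem{LK} {\sc J.~Lee and D.~Kifer}, {\em Concentrated differentially private gradient descent with adaptive per-iteration privacy budget}, in KDD, 2018.

\bibitem{LWMW} {\sc Y.~Lin, E.~Wang, Y.-A. Ma, and Y.-X. Wang}, {\em Purifying approximate differential privacy with randomized post-processing}, arXiv:2503.21071 (2025).

\bibitem{MN} {\sc M.~Menart and A.~Nikolov}, {\em On the gradient complexity of private optimization with private oracles}, arXiv:2511.13999 (2025).

\bibitem{NY} {\sc A.~S. Nemirovski and D.~B. Yudin}, {\em Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\end{thebibliography}
}
\end{document}
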